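# A Short Proof of the Guo–Ljung Performance Theorem for Tracking Algorithms

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Guo and Ljung showed that, for least mean squares, recursive least squares, and Kalman filter based trackers with a small adaptation rate, the covariance matrix of the tracking error stays close at all times to the solution of a linear deterministic recursion. The regressors are assumed to be bounded, persistently exciting, and φ-mixing. The noise and the drift are martingale differences with a bounded moment of order above two. A short proof of this theorem is given, with a slightly improved error factor. It includes all the stability and Riccati estimates that are needed, and the only nonelementary result it quotes is Burkholder's inequality.**

## I. Introduction

A tracking algorithm has to follow a moving parameter through noisy data. In a linear regression, the data and the parameter $\theta_k\in\mathbb R^d$ obey

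$$y_k=\varphi_k^\tau\theta_k+v_k,\qquad \theta_{k+1}=\theta_k+\gamma w_{k+1},\qquad k\ge0. \tag{1}$$

The output $y_k$ and the regressor $\varphi_k$ are observed, and $\gamma\ge0$ sets the speed of the drift. An estimate $\hat\theta_k$ is judged by the matrix $E[\tilde\theta_k\tilde\theta_k^\tau]$, where $\tilde\theta_k=\theta_k-\hat\theta_k$.

Guo and Ljung [6, Theorem 3.1] approximated this matrix for three standard algorithms, under the conditions recalled in Section III. Their proof is long. It combines a general perturbation theorem with a separate analysis of each algorithm, and it imports exponential stability and moment bounds for the Riccati equations from [4], [5], and [7].

The closest later work is the perturbation expansion of Aguech, Moulines, and Priouret [1], which needs exponential stability as an input. Finite-time bounds for linear recursions driven by independent or Markovian data are given in [3] and [11], and a momentum algorithm is treated in [9]. We know of no short proof that covers all three algorithms of [6].

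Much of the difficulty comes from the Kalman filter. The following example shows how it can be removed.

*Example 1.1—The Scalar Kalman Filter:* Let $\varphi_k$ be scalar and bounded, with $E\varphi_k^2=1$, and consider the Riccati equation

$$P_k=(P_{k-1}^{-1}+\mu\varphi_k^2)^{-1}+\mu,\qquad P_0=1.$$

A long run of vanishing regressors makes $P_k$ arbitrarily large. Its inverse $J_k$, however, stays bounded, and

$$J_k-1=[1-\mu(1+J_{k-1})](J_{k-1}-1)+\mu(\varphi_k^2-1)+O(\mu^2).$$

Since $J_{k-1}>0$, this equation contracts along *every* sample path when $\mu$ is small. Thus $J_k$ can be compared with its nominal value without any theory of random products. □

The proof below has three ingredients.

1. In terms of $J_k=P_k^{-1}$, the Kalman filter and recursive least squares satisfy the same elementary relations and can be analyzed together.
2. One Chebyshev estimate, on time blocks of length proportional to $1/\mu$, gives both stability and the moments of $P_k$.
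3. One averaging lemma bounds both the error in the gain and the error in the estimate.

Several devices are borrowed. The comparison process, conditioning $m$ steps back, and the least squares case of (19) are taken from [6]. Equation (A.3) is the first step of the expansion in [1], as presented in [3]. Lemma 4.1 varies the second step by using a scalar filter. It is also related to [6, Lemma A.2] and to the discounted perturbations of [10]. The information form of the Kalman filter is classical [2], and a covariance form of the factorization used in Lemma 5.4 appears in [6, Lemma 5.5]. Block arguments for stability (see [3], [4], [9]) and the splitting of a sum into residue classes are standard. Our contribution is to combine these devices into a short and complete proof.

Sections II and III state the algorithms and the theorem. Section IV contains the averaging lemma and a general comparison theorem, which is proved in the Appendix. Section V verifies its conditions.

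## II. The Three Tracking Algorithms

Each algorithm has the form

$$\hat\theta_{k+1}=\hat\theta_k+\mu L_k(y_k-\varphi_k^\tau\hat\theta_k),\qquad 0<\mu<1. \tag{2}$$

*Case 1—Least Mean Squares (LMS):* $L_k=\varphi_k$.

*Case 2—Recursive Least Squares (RLS):*

$$L_k=P_k\varphi_k,\qquad P_k=\frac1{1-\mu}\left\{P_{k-1}-\frac{\mu P_{k-1}\varphi_k\varphi_k^\tau P_{k-1}}{1-\mu+\mu\varphi_k^\tau P_{k-1}\varphi_k}\right\}. \tag{3}$$

*Case 3—Kalman Filter (KF):*

$$L_k=\frac{P_{k-1}\varphi_k}{R+\mu\varphi_k^\tau P_{k-1}\varphi_k},\qquad P_k=P_{k-1}-\mu L_k\varphi_k^\tau P_{k-1}+\mu Q. \tag{4}$$

The matrices $P_0,Q>0$ and the number $R>0$ are deterministic, and the recursions for $P_k$ run over $k\ge1$. In the KF formula for $L_0$ we read $P_{-1}$ as $P_0$. Only the consequence $L_0=P_0\varphi_0/R+O(\mu)$ will be used.

By (1) and (2),

$$\tilde\theta_{k+1}=(I-\mu F_k)\tilde\theta_k-\mu L_kv_k+\gamma w_{k+1},\qquad F_k=L_k\varphi_k^\tau. \tag{5}$$

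## III. The Main Result

### A. The Assumptions

We write $|\cdot|$ for the Euclidean norm and its operator norm. Put $S_k=E[\varphi_k\varphi_k^\tau]$ and $\mathcal F_k=\sigma\{\varphi_i,v_{i-1},w_i:i\le k\}$. A larger filtration may be used if it satisfies the conditions below, which are those of [6].

*P1:* For some integer $h\ge1$ and some $\delta>0$, we have $\sum_{i=k+1}^{k+h}S_i\ge\delta I$ for all $k$.

*P2:* We have $|\varphi_k|\le c_\varphi$ a.s. There are numbers $\phi(m)\to0$ such that

$$|P(A\mid B)-P(A)|\le\phi(m)$$

for all $k\ge0$, $m\ge1$, $A\in\sigma\{\varphi_{k+m}\}$, and $B\in\mathcal F_k$ with $P(B)>0$.

*P3:* For deterministic $R_v(k)$ and $Q_w(k)$, some $r>2$, some $M<\infty$, and all $k$,

$$E[v_k|\mathcal F_k]=0,\qquad E[w_{k+1}|\mathcal F_k]=E[w_{k+1}v_k|\mathcal F_k]=0,$$

$$E[v_k^2|\mathcal F_k]=R_v(k),\qquad E[w_kw_k^\tau]=Q_w(k),\qquad E[|v_k|^r|\mathcal F_k]+E|w_k|^r\le M.$$

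The initial error $\tilde\theta_0$ is taken to be $\mathcal F_0$-measurable and square integrable. This is implicit in [6].

### B. The Result

Starting from $\Pi_0=E[\tilde\theta_0\tilde\theta_0^\tau]$, let

$$\Pi_{k+1}=(I-\mu R_kS_k)\Pi_k(I-\mu R_kS_k)^\tau+\mu^2R_v(k)R_kS_kR_k+\gamma^2Q_w(k+1). \tag{6}$$

Here $R_k=I$ for LMS, while

$$\begin{aligned}
\text{RLS:}\quad R_k&=R_{k-1}-\mu R_{k-1}S_kR_{k-1}+\mu R_{k-1}, & R_0&=P_0,\\
\text{KF:}\quad R_k&=R_{k-1}-\mu R_{k-1}S_kR_{k-1}+\mu Q/R, & R_0&=P_0/R.
\end{aligned} \tag{7}$$

**Theorem 3.1:** Under the assumptions of Section III-A, each of the three algorithms has constants $c>0$ and $\alpha,\mu^*\in(0,1)$ such that, for $0<\mu<\mu^*$ and $k\ge1$,

$$\big|E[\tilde\theta_k\tilde\theta_k^\tau]-\Pi_k\big|\le c\,\sigma(\mu)\left[\mu+\frac{\gamma^2}{\mu}+(1-\alpha\mu)^k\right], \tag{8}$$

where

$$\sigma(\mu)=\min_{m\ge1}\{\sqrt{\mu m}+\phi(m)\}. \tag{9}$$

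The constants depend only on $d,h,\delta,c_\varphi,\phi(\cdot),r,M,P_0,Q,R$, and $E|\tilde\theta_0|^2$.

The proof is completed in Section V-E.

### C. The Error Factor

Since $\phi(m)\to0$, we have $\sigma(\mu)\to0$ as $\mu\to0$. The theorem in [6] has the larger quantity $m\sqrt\mu$ in place of $\sqrt{\mu m}$ in (9), so it follows from Theorem 3.1. For $\phi(m)=m^{-\lambda}$, the order of the error factor improves from $\mu^{\lambda/(2\lambda+2)}$ to $\mu^{\lambda/(2\lambda+1)}$.

## IV. A General Theorem

### A. Notations

Let $\|X\|_p$ be the $L^p$ norm of $|X|$. For a sequence $A=\{A_k\}$ of linear maps, put

$$\Phi_A(k,j)=(I-\mu A_{k-1})\cdots(I-\mu A_j),\qquad\Phi_A(j,j)=I.$$

Constants in $O(\cdot)$ are deterministic. They do not depend on the time indices or on $\mu,\gamma,m$.

We use Burkholder's inequality in the following form. If $2\le s<\infty$ and the partial sums of the random vectors $d_j$ form a martingale, then

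$$\Big\|\sum_jd_j\Big\|_s\le C_s\Big(\sum_j\|d_j\|_s^2\Big)^{1/2}, \tag{10}$$

where $C_s$ depends only on $s$ and the dimension. This is [8, Theorem 2.10], applied to each coordinate and followed by Minkowski's inequality. The first summand need not have mean zero.

### B. An Averaging Lemma

**Lemma 4.1:** In a finite-dimensional Euclidean space, let

$$u_{k+1}=(I-\mu A_k)u_k+\mu g_k,\qquad u_0=0.$$

Fix $\alpha\in(0,\frac12]$, $p,q\in[1,\infty]$, and $s\in[2,\infty)$ with $1/t:=1/p+1/q+1/s\le1$. Let the integer $m\ge1$ and the number $\sigma$ satisfy $\sqrt{\mu m}\le\sigma\le1$. Let $\beta_k>0$ be numbers such that $e^{\alpha\mu k}\beta_k$ is nondecreasing. Suppose that

i) $\|A_k\|_q=O(1)$, and $\|\Phi_A(k,j)\|_p=O(e^{-2\alpha\mu(k-j)})$ for $k\ge j\ge1$;

ii) $\{g_k\}$ is adapted to a filtration $\{\mathcal G_k\}$, and $\|g_k\|_s=O(\beta_k)$;

iii) $\|E[g_k|\mathcal G_{k-m}]\|_s=O(\sigma\beta_k)$ for $k\ge m$.

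Then $\|u_k\|_t=O(\sigma\beta_k)$. For a martingale difference input we may take $m=1$ and $\sigma=\sqrt\mu$, which gives $\|u_k\|_t=O(\sqrt\mu\,\beta_k)$.

*Proof:* Pass the same input through the scalar filter $z_{k+1}=(1-\mu)z_k+\mu g_k$, with $z_0=0$. For fixed $k$, we have $z_k=\sum_{j<k}c_jg_j$ with $c_j=\mu(1-\mu)^{k-1-j}$. Since $\beta_j\le e^{\alpha\mu(k-j)}\beta_k$,

$$\sum_{j<k}c_j\beta_j=O(\beta_k),\qquad\sum_{j<k}c_j^2\beta_j^2=O(\mu\beta_k^2).$$

Let $g_j'=E[g_j|\mathcal G_{j-m}]$ for $j\ge m$, and $g_j'=0$ otherwise. By iii), $\|\sum_jc_jg_j'\|_s=O(\sigma\beta_k)$.

Along each residue class modulo $m$, the partial sums of $c_j(g_j-g_j')$ form a martingale. Apply (10) to each class, and then the Schwarz inequality to the sum over the $m$ classes. This gives

$$\Big\|\sum_{j<k}c_j(g_j-g_j')\Big\|_s\le C_s\Big(m\sum_{j<k}c_j^2\|g_j-g_j'\|_s^2\Big)^{1/2}=O(\sqrt{\mu m}\,\beta_k).$$

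Hence $\|z_k\|_s=O(\sigma\beta_k)$.

The input cancels when the two recursions are subtracted:

$$u_{k+1}-z_{k+1}=(I-\mu A_k)(u_k-z_k)+\mu(I-A_k)z_k.$$

By Hölder's inequality,

$$\|u_k-z_k\|_t\le\mu\sum_{j<k}\|\Phi_A(k,j+1)\|_p\,\|I-A_j\|_q\,\|z_j\|_s=O\Big(\sigma\beta_k\,\mu\sum_{j<k}e^{-\alpha\mu(k-j)}\Big),$$

and this is $O(\sigma\beta_k)$. □

### C. Assumptions

Let $L_k$ and $\bar L_k$ be $\mathcal F_k$-measurable vectors, and let $\bar F_k$ be deterministic matrices. We compare the solution of (5) with that of

$$\bar\theta_{k+1}=(I-\mu\bar F_k)\bar\theta_k-\mu\bar L_kv_k+\gamma w_{k+1},\qquad\bar\theta_0=\tilde\theta_0. \tag{11}$$

With $r$ as in P3, let $p,q\ge1$ satisfy $\frac1p+\frac3{2q}+\frac1r\le\frac12$.

A1) (Stability) For some fixed $\alpha\in(0,\frac12]$ and all $k\ge j\ge1$,

$$\|\Phi_F(k,j)\|_p+|\Phi_{\bar F}(k,j)|=O(e^{-2\alpha\mu(k-j)}).$$

A2) (Averaging) For some $m\ge1$ and $\sigma$ with $\sqrt{\mu m}\le\sigma\le1$,

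$$\|L_k-\bar L_k\|_r=O(\sigma)\quad(k\ge0),\qquad\|E[F_k|\mathcal F_{k-m}]-\bar F_k\|_q=O(\sigma)\quad(k\ge m).$$

A3) (Moments) $\|F_k\|_{2q}+|\bar F_k|+\|\bar L_k\|_r=O(1)$.

### D. The General Theorem

**Theorem 4.1:** Assume P3 and A1)–A3), and let $\tilde\theta_0$ be $\mathcal F_0$-measurable with $\|\tilde\theta_0\|_r=O(1)$. Put $\varepsilon_k=\sqrt\mu+\gamma/\sqrt\mu+e^{-\alpha\mu k}$. Then

$$\|\bar\theta_k\|_2=O(\varepsilon_k),\qquad\|\tilde\theta_k-\bar\theta_k\|_2=O(\sigma\varepsilon_k). \tag{12}$$

The proof consists of three applications of Lemma 4.1 and is given in the Appendix.

## V. Analysis of the Three Algorithms

We now assume P1 and P2 and verify A1)–A3) for

$$\bar F_k=R_kS_k,\qquad\bar L_k=R_k\varphi_k,\qquad\sigma=\sigma(\mu), \tag{13}$$

with $m$ attaining the minimum in (9). All statements are for sufficiently small $\mu$, so in particular $\sqrt{\mu m}\le\sigma\le1$. The threshold for $\mu$ may depend on the moment exponent, but only finitely many exponents are used in the end.

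For KF we may assume $R=1$ and $Q=I$. Indeed, dividing $P_k$, $Q$, and $R$ by $R$ changes neither $L_k$ nor $R_k$. Next, multiply $\varphi_k$ by $Q^{1/2}$, multiply $\theta_k,\hat\theta_k,w_k,L_k$ by $Q^{-1/2}$, and multiply $P_k,R_k,\Pi_k$ by $Q^{-1/2}$ on both sides. The equations keep their form, now with $Q=I$, and P1–P3 hold with new constants and the same $\phi$.

### A. Good and Bad Blocks

Put $H_k=\varphi_k\varphi_k^\tau$, $\xi_k=H_k-S_k$, and $\phi(0)=1$. Then

$$0\le H_k,S_k\le c_\varphi^2I,\qquad|E[\xi_k|\mathcal F_{k-l}]|\le c_\varphi^2\phi(l)\quad\text{a.s.}\quad(0\le l\le k). \tag{14}$$

To see the last bound for $l\ge1$, take a unit vector $x$ and $B\in\mathcal F_{k-l}$. Apply P2 to the events $\{x^\tau H_kx>y\}$ and integrate over $0\le y\le c_\varphi^2$. This gives $|E[x^\tau\xi_kx\mid B]|\le c_\varphi^2\phi(l)$. Now let $B$ vary, and let $x$ run through a countable dense set.

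Let $J_0=P_0^{-1}$ (for LMS, let $J_0=I$), and fix the constants

$$b=1+c_\varphi^2+|J_0|,\qquad\kappa=\frac\delta{2h},\qquad T=\frac\kappa{2b^2},\qquad a=\min\Big\{\frac{\kappa T}8,\frac{\lambda_{\min}(J_0)}2\Big\}.$$

Since $\delta\le hc_\varphi^2$, we have $\kappa\le b/2$, $bT\le1/4$, and $a\le1$. Let $N$ be the largest multiple of $h$ with $\mu N\le T$. For small $\mu$,

$$T/2\le\mu N\le T,\qquad(1-2b\mu)^N\ge1-2bT\ge\tfrac12. \tag{15}$$

Divide time into blocks $B_n=\{nN+1,\dots,(n+1)N\}$, $n\ge0$. By P1, $\sum_{i\in B_n}S_i\ge2\kappa NI$. Call $B_n$ *good* if $\sum_{i\in B_n}H_i\ge\kappa NI$, and *bad* otherwise. This event belongs to $\mathcal F_{(n+1)N}$.

**Lemma 5.1:** $P(B_n\text{ is bad}\mid\mathcal F_{nN})\le\eta$ for all $n$, where $\eta=\eta(\mu)\to0$ as $\mu\to0$.

*Proof:* On a bad block, $\operatorname{tr}\big[(\sum_{i\in B_n}\xi_i)^2\big]>\kappa^2N^2$. For $i\le j$ in $B_n$, conditioning first on $\mathcal F_i$ and using (14) gives

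$$\big|E[\operatorname{tr}(\xi_i\xi_j)|\mathcal F_{nN}]\big|\le dc_\varphi^4\phi(j-i).$$

By Chebyshev's inequality we may take $\eta=2dc_\varphi^4\kappa^{-2}N^{-1}\sum_{l<N}\phi(l)$. This tends to zero because $\phi(l)\to0$ and $N\to\infty$. □

### B. The Information Matrices

This subsection concerns RLS and KF. Put $J_k=P_k^{-1}$. For $k\ge1$, the matrix inversion formula turns (3) into

$$J_k=(1-\mu)J_{k-1}+\mu H_k. \tag{16}$$

With $Y_k=J_{k-1}+\mu H_k$, it turns (4) into

$$P_k=Y_k^{-1}+\mu I,\qquad L_k=Y_k^{-1}\varphi_k, \tag{17}$$

so that for KF

$$J_k=Y_k(I+\mu Y_k)^{-1}. \tag{18}$$

Thus $I-\mu F_k$ equals $(1-\mu)P_kJ_{k-1}$ for RLS and $Y_k^{-1}J_{k-1}$ for KF. Set $\nu=1$ for RLS and $\nu=2$ for KF. In both cases,

$$I-\mu F_k=P_k(I-\mu J_k^{\nu-1})J_{k-1}. \tag{19}$$

**Lemma 5.2:** The matrices $R_k$ are positive definite. With $W_k=R_k^{-1}$, both pairs $(X,Z)=(J,H)$ and $(X,Z)=(W,S)$ satisfy, for $k\ge1$,

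$$X_k=X_{k-1}+\mu(Z_k-X_{k-1}^\nu)+O(\mu^2), \tag{20}$$

$$(1-2b\mu)(X_{k-1}+\mu Z_k)\le X_k\le bI. \tag{21}$$

Moreover,

i) if $B_n$ is good, then $J_k\ge aI$ for $k\in B_{n+1}$;

ii) $\|P_k\|_p=O(1)$ for each finite $p$;

iii) $W_k\ge aI$ for all $k$.

*Proof:* Consider first $(J,H)$. For RLS, (20) and (21) follow from (16) by induction. For KF, if $J_{k-1}\le bI$, then the eigenvalues $y$ of $Y_k$ lie in $(0,(1+\mu)b]$. On this interval,

$$(1-2b\mu)y\le\frac y{1+\mu y}\le b,\qquad\frac y{1+\mu y}=y-\mu y^2+O(\mu^2).$$

Since $Y_k^2=J_{k-1}^2+O(\mu)$, equation (18) gives (20) and (21), again by induction.

Iterating (21) yields

$$X_k\ge(1-2b\mu)^kJ_0+\mu\sum_{i=1}^k(1-2b\mu)^{k-i+1}Z_i. \tag{22}$$

Introduce a fictitious block $B_{-1}$, which is always good and stands for the term $J_0$. By (15), (22), and the choice of $a$,

$$J_k\ge2^{-l}aI\quad\text{if }k\in B_n\text{ and }B_{n-1-l}\text{ is good},\quad0\le l\le n. \tag{23}$$

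The case $l=0$ proves i). By Lemma 5.1, the blocks $B_{n-1},\dots,B_{n-l}$ are all bad with probability at most $\eta^l$. Applying (23) to the last good block before $B_n$, we get

$$E|P_k|^p\le a^{-p}\sum_{l\ge0}(2^p\eta)^l\le2a^{-p}$$

once $2^p\eta\le\frac12$. This proves ii).

For $(W,S)$ we use induction, starting from $W_0=J_0$. Suppose the claims hold before time $k$, so that $aI\le W_{k-1}\le bI$. Both recursions in (7) read

$$R_k=R_{k-1}\big[I+\mu(W_{k-1}^\nu-S_k)R_{k-1}\big].$$

For $\mu$ below a threshold depending only on $a$ and $b$, the Neumann series shows that $R_k$ is invertible. It also gives (20), with a symmetric remainder of norm at most $C\mu^2$, where $C=C(a,b)$.

Take $C\mu\le a$ and $2b\mu\le1$. For $0\le y\le b$ we have $(1-b\mu)y\le y-\mu y^\nu\le(1-\mu)b$. As $S_k\le(b-1)I$, it follows that

$$(1-b\mu)W_{k-1}+\mu S_k-a\mu I\le W_k\le(b-\mu+a\mu)I.$$

This implies (21), because $aI\le bW_{k-1}$ and $a\le1$. Hence (22) holds for $(W,S)$ at time $k$. Every block is good for the sequence $\{S_i\}$, so the argument for (23), with $l=0$, gives $W_k\ge aI$. The induction is complete. □

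### C. Exponential Stability

**Lemma 5.3:** For all three algorithms, A1) holds for each finite $p$.

*Proof:* Let $A_k=H_k$ for LMS, and $A_k=J_k^{\nu-1}$ otherwise. Then $0\le A_k\le bI$, so $|I-\mu A_k|\le1$. We claim that each good block $B_n$ supplies a contraction by a factor $\rho\in(0,1)$ that does not depend on $\mu$.

For RLS and KF, Lemma 5.2-i) shows that the product of the matrices $I-\mu A_k$ over $B_{n+1}$ has norm at most $(1-a\mu)^N\le e^{-aT/2}=:\rho$.

For LMS, expand the product over $B_n$ itself. It differs from $I-\mu\sum_{i\in B_n}H_i$ by at most $e^x-1-x\le x^2$ in norm, where $x=b\mu N\le\frac14$. Its norm is therefore at most

$$1-\kappa\mu N+(b\mu N)^2\le1-\kappa\mu N/2\le1-\kappa T/4=:\rho.$$

Now consider the blocks that lie, together with their successors, in $\{j,\dots,k-1\}$. Their number $n$ satisfies $n\ge(k-j)/N-3\ge\mu(k-j)/T-3$. If $G$ of them are good, then $|\Phi_A(k,j)|\le\rho^G$. Successive conditioning and Lemma 5.1 give, for small $\mu$,

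$$E|\Phi_A(k,j)|^p\le(\rho^p+\eta)^n\le\rho^{pn/2}.$$

So $\|\Phi_A(k,j)\|_p=O(\rho^{\mu(k-j)/(2T)})$ for each finite $p$. For LMS, $\Phi_F=\Phi_A$. For RLS and KF, (19) telescopes to

$$\Phi_F(k,j)=P_{k-1}\Phi_A(k,j)J_{j-1}.$$

Hence $\|\Phi_F(k,j)\|_p\le b\|P_{k-1}\|_{2p}\|\Phi_A(k,j)\|_{2p}$, and Lemma 5.2-ii) gives the required decay.

It remains to bound $\Phi_{\bar F}$. For LMS, repeat the argument with $S_k$ in place of $H_k$, so that all blocks are good. For RLS and KF, (20) gives

$$W_k(I-\mu\bar F_k)R_{k-1}=(W_k-\mu S_k)R_{k-1}=I-\mu W_{k-1}^{\nu-1}+O(\mu^2).$$

This matrix has norm at most $1-a\mu/2$ for small $\mu$. Telescoping again, we obtain $|\Phi_{\bar F}(k,j)|\le(b/a)(1-a\mu/2)^{k-j}$. □

### D. Approximation of the Gain

**Lemma 5.4:** For all three algorithms, $\|L_k-\bar L_k\|_s=O(\sigma)$ for each finite $s\ge2$.

*Proof:* For LMS the difference is zero. Otherwise, put $\Delta_k=J_k-W_k$, so that $\Delta_0=0$. Subtract the two instances of (20) and use the identity $J_k^2-W_k^2=J_k\Delta_k+\Delta_kW_k$. This gives

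$$\Delta_{k+1}=\mathcal T_k\Delta_k+\mu g_k,\qquad g_k=\xi_{k+1}+O(\mu),$$

where

$$\mathcal T_kX=(1-\mu)X\quad\text{(RLS)},\qquad\mathcal T_kX=(I-\mu J_k)X(I-\mu W_k)\quad\text{(KF)}.$$

Give the space of matrices the Frobenius norm. Since $0\le J_k\le bI$ and $aI\le W_k\le bI$, the map $\mathcal T_k$ has norm at most $1-a\mu$ almost surely, and $(I-\mathcal T_k)/\mu$ is bounded.

The input $g_k$ is bounded and $\mathcal F_{k+1}$-measurable. By (14), $E[g_k|\mathcal F_{k+1-m}]=O(\phi(m)+\mu)=O(\sigma)$ for $k\ge m$. Lemma 4.1, with $\beta_k=1$ and exponents $(\infty,\infty,2s)$, yields $\|\Delta_k\|_{2s}=O(\sigma)$.

Since $P_k-R_k=-P_k\Delta_kR_k$, Lemma 5.2 now gives $\|P_k-R_k\|_s=O(\sigma)$. Finally, $L_k=P_k\varphi_k+O(\mu)$ for all $k\ge0$, by (3), (17), and the convention for $L_0$. □

### E. Proof of Theorem 3.1

Take $p=q=5r/(r-2)$. Lemma 5.3 gives A1). Conditions A2) and A3) follow from Lemma 5.4, (14), the bound $|R_k|\le1/a$, and the identity

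$$F_k-\bar F_k=(L_k-\bar L_k)\varphi_k^\tau+R_k\xi_k.$$

Theorem 4.1 therefore gives (12) when $\tilde\theta_0\in L^r$, and in particular when $\tilde\theta_0=0$.

A square integrable initial error is handled by linearity. It adds $\Phi_{\bar F}(k,0)\tilde\theta_0$ to $\bar\theta_k$, and this term is $O(\varepsilon_k)$ in $L^2$. It adds $D_k\tilde\theta_0$ to $\tilde\theta_k-\bar\theta_k$, where $D_k=\Phi_F(k,0)-\Phi_{\bar F}(k,0)$.

The verification of A1)–A3) used only (14) and the inequality in P1. Both remain true, with the same matrices $S_k$, under $P(\cdot\mid B)$ for any $B\in\mathcal F_0$ of positive probability. Apply Theorem 4.1 under this measure, with $v=w=0$ and with each coordinate vector as initial value. We obtain $E[|D_k|^2\mid B]=O(\sigma^2\varepsilon_k^2)$ uniformly in $B$, and hence $E[|D_k|^2|\mathcal F_0]=O(\sigma^2\varepsilon_k^2)$. Thus $\|D_k\tilde\theta_0\|_2=O(\sigma\varepsilon_k)$, and (12) holds in general.

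By P3, the three terms on the right of (11) have vanishing cross moments. Also, $E[\bar L_k\bar L_k^\tau v_k^2]=R_v(k)R_kS_kR_k$. So $E[\bar\theta_k\bar\theta_k^\tau]$ satisfies (6) and equals $\Pi_k$. The Schwarz inequality and (12) give

$$\big|E[\tilde\theta_k\tilde\theta_k^\tau]-\Pi_k\big|\le\|\tilde\theta_k-\bar\theta_k\|_2\big(\|\tilde\theta_k\|_2+\|\bar\theta_k\|_2\big)=O(\sigma\varepsilon_k^2).$$

Since $e^{-2\alpha\mu}\le1-\alpha\mu$, we have $\varepsilon_k^2\le3[\mu+\gamma^2/\mu+(1-\alpha\mu)^k]$. This proves (8). □

## VI. Conclusions

The main theorem of [6] has been derived from one averaging lemma and one estimate of the probability of a poorly excited block. Working with $P_k^{-1}$ puts RLS and KF under a single argument, and it makes the equation for the Riccati error contract along almost every sample path.

Section V uses the boundedness of the regressors, which is part of P2. The additional results for unbounded regressors in [6, Section V] are not reproved here.

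## Appendix: Proof of Theorem 4.1

Note that $e^{\alpha\mu k}\varepsilon_k$ is nondecreasing. By P3 and A3), the vectors $n_k=\gamma w_{k+1}-\mu\bar L_kv_k$ are martingale differences for $\{\mathcal F_{k+1}\}$, and

$$\|n_k\|_r=O(\gamma+\mu)=O(\sqrt\mu\,\varepsilon_k).$$

Apply the martingale case of Lemma 4.1 with $A=\bar F$, $g_k=n_k/\mu$, $\beta_k=\varepsilon_k/\sqrt\mu$, and exponents $(\infty,\infty,r)$. Adding the free response $\Phi_{\bar F}(k,0)\tilde\theta_0$, which is controlled by A1) and A3), we get

$$\|\bar\theta_k\|_r=O(\varepsilon_k). \tag{A.1}$$

This proves the first bound in (12).

Let $k\ge m$. Since $\mu m\le1$, we have $\varepsilon_j\le2\varepsilon_k$ for $k-m\le j\le k$. By (10) and (A.1),

$$\|\bar\theta_k-\bar\theta_{k-m}\|_r=\Big\|\sum_{j=k-m}^{k-1}(n_j-\mu\bar F_j\bar\theta_j)\Big\|_r=O\big((\sqrt{\mu m}+\mu m)\varepsilon_k\big)=O(\sigma\varepsilon_k). \tag{A.2}$$

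The difference $u_k=\tilde\theta_k-\bar\theta_k$ starts from zero and satisfies

$$u_{k+1}=(I-\mu F_k)u_k+\mu(\bar F_k-F_k)\bar\theta_k+\mu(\bar L_k-L_k)v_k. \tag{A.3}$$

Put $1/s=1/q+1/r$. We apply Lemma 4.1 to each of the two inputs, with $A=F$ and exponents $(p,2q,s)$. The condition on $p,q,r$ ensures that $s\ge2$ and $t\ge2$.

The first input $g_k=(\bar F_k-F_k)\bar\theta_k$ is $\mathcal F_k$-measurable, and $\|g_k\|_s=O(\varepsilon_k)$. For $k\ge m$,

$$E[g_k|\mathcal F_{k-m}]=\big(\bar F_k-E[F_k|\mathcal F_{k-m}]\big)\bar\theta_{k-m}+E\big[(\bar F_k-F_k)(\bar\theta_k-\bar\theta_{k-m})\,\big|\,\mathcal F_{k-m}\big].$$

Both terms are $O(\sigma\varepsilon_k)$ in $L^s$, the first by A2) and (A.1), and the second by A3) and (A.2). This input therefore contributes $O(\sigma\varepsilon_k)$ to $\|u_k\|_2$.

The second input $(\bar L_k-L_k)v_k$ is a martingale difference for $\{\mathcal F_{k+1}\}$. By P3 and A2), its $L^s$ norm is $O(\sigma)$. It contributes $O(\sqrt\mu\,\sigma)=O(\sigma\varepsilon_k)$, and the second bound in (12) follows. □
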